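\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Optimal Privacy Cost of Reorder-Slice-Compute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Reorder-Slice-Compute paradigm of Cohen, Lyu, Nelson, Sarl\'os and Stemmer runs $\eps$-differentially private algorithms on $\tau$ disjoint, adaptively chosen slices of a dataset. They showed that with geometric noise on the slice sizes, the whole process is $(O(\eps\log(1/\delta)),\delta)$-private. We determine how far this can be improved. For large $\tau$, whenever the total privacy parameter is at most a constant, its optimal value is
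\[
\Theta\big(\eps\,(\log\log(1/\delta))^2\big).
\]
The lower bound allows the slice sizes to be correlated and to depend on the data. The upper bound is attained by independent Laplace noise, which also gives pure privacy with the tight parameter $\Theta(\eps\log^2\tau)$. The change of noise is necessary: for geometric noise, we show that the original analysis is tight up to a factor of $\log\log(1/\delta)$. Our upper bound rests on a self-improving inequality for the posterior distribution of the hidden slice sizes.
\end{abstract}

\section{Introduction}

Many private algorithms divide their input into parts and analyze each part separately. The goal is to pay for privacy only once, in the following sense. Two datasets are \emph{adjacent} if one is obtained by inserting a record into the other.

\begin{definition}[\cite{DMNS06}]
An algorithm $\calA$ is \emph{$(\eps,\delta)$-differentially private (DP)} if $\Pr[\calA(D)\in O]\le e^{\eps}\Pr[\calA(D')\in O]+\delta$ for all adjacent $D,D'$ and all sets $O$ of outputs.
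\end{definition}

When the part containing a record is determined by that record alone, parallel composition \cite{McS09} achieves this goal. Often, however, the parts are defined by ranks. Cohen et al.~\cite{CLNSS23} captured such algorithms in the \emph{Reorder-Slice-Compute (RSC)} paradigm, which underlies their learners for thresholds and for axis-aligned rectangles. In its simplest form it is the following interaction.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
For $i=1,\dots,\tau$:
\begin{enumerate}[topsep=2pt,itemsep=0pt]
\item An analyst specifies an order, a size $m_i$, and an $\eps$-DP algorithm $\calA_i$.
\item A hidden size $s_i=m_i+\mathrm{Noise}$ is drawn.
\item The first $s_i$ remaining records in that order are removed. They form the slice $S_i$.
\item The result $\calA_i(S_i)$ is published.
\end{enumerate}}}
\medskip

The slices are disjoint, but an extra record can push a second record into a later slice, where it pushes out a third, and so on. This is known as the \emph{domino effect}. We ask how much privacy it must cost when the noise is chosen in the best possible way.

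\subsection{On what is known about noisy slicing}

If all the rounds use one order, correlated noise can hide the shift. Bun et al.~\cite{BNSV15} and Imola et al.~\cite{IBK25} use this idea for thresholds and quantiles. With different orders, the natural map between the noise vectors of two adjacent executions can be $\tau$-to-one. Sadigurschi and Stemmer \cite{SS21} pointed this out, and for this reason replaced noisy slicing by a different algorithm, which loses a factor of $\log(1/\delta)$ in $\eps$.

Cohen et al.~\cite[Theorem 2.1]{CLNSS23} analyzed RSC with one-sided geometric noise. In their proof, each affected round synchronizes the two executions with constant probability. Hence $O(\log(1/\delta))$ rounds are affected, and RSC is $(O(\eps\log(1/\delta)),\delta)$-DP. To our knowledge, this has remained the best bound for the paradigm. We know of no earlier lower bound beyond the trivial $\eps$, and of no pure-DP guarantee better than $O(\eps\tau)$.

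\subsection{Our contributions}

We determine the cost up to a constant factor. Throughout the paper,
\[
\ell=\ln\big(3+\min\{\tau,\ln(1/\delta)\}\big),
\qquad
\Phi=\min\{\eps\ell^2,\ \sqrt{\eps}\,\ell\}.
\]
Note that $\Phi=\eps\ell^2$ whenever $\Phi\le 1$, which is the usual regime. Our first result says that the domino effect cannot be removed by randomizing the sizes.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Under any rule for choosing the slice sizes, the privacy parameter of RSC is $\Omega(\Phi)$. This holds even if the rule sees the data and the history, and even if it may miss the requested sizes by $\eps^{-1}\exp(\sqrt{\ln(1/\delta)})$.
\end{theorem}

Our second result matches this bound.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]
RSC with independent discrete Laplace noise of scale $1/\eps$ is $(O(\Phi),\delta)$-DP. The subroutines may be approximate-DP. If they are pure-DP, one may take $\delta=0$.
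\end{theorem}

Thus the factor $\log(1/\delta)$ in \cite{CLNSS23} can be reduced to $(\log\log(1/\delta))^2$, and no further. The improvement requires a change of noise. With geometric noise the parameter is $\Omega(\eps\min\{\tau,\log(1/\delta)/\log\log(1/\delta)\})$ (Claim~\ref{clm:geometric}).

These are results about the paradigm, and we claim no new sample complexity bound for thresholds (see \cite{YDL} for that question). The lower bound uses the fact that every removed record belongs to a slice. Remark~\ref{rem:discard} explains what changes if many records may be thrown away in each round.

\subsubsection{The upper bound: a self-improving inequality}

Mark the positions next to the record on which two executions differ. A cut that \emph{passes} a mark offers a chance to synchronize them. A cut that \emph{hits} a mark exactly is what makes the map between noise vectors many-to-one. Let $H$ and $M$ count the hits and the passes. With probability $1-\delta$ we have $H\le O(\eps)M+O(\log(1/\delta))$, and the additive term is the source of the earlier loss.

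The analyst does not see the cuts, so it suffices to bound the \emph{posterior} mean of $H$ given the published results. We show that for posterior means, the additive term can be halved repeatedly. If a set of marks is hit too often, we construct an imaginary execution that cuts slightly later at these marks. Its disagreements with the real execution define a second set of marks, which must have twice the excess of hits. Otherwise the imaginary executions would account for more than the total probability of the transcript. For a parameter $\gamma$, each halving multiplies the coefficient of $M$ by $1+O(\gamma)$ and adds $O(\eps/\gamma)$ to it. After $O(\ell)$ halvings with $\gamma\approx1/\ell$, the coefficient is $O(\eps\ell^2)$.

\subsubsection{The lower bound: a queue with deadlines}

The analyst keeps a queue of records, and in each round places a random number of filler records in front of it. This makes the number of records taken from the queue independent of the sizing rule. The analyst also sets $J$ deadlines, and the subroutines penalize records that are taken before their deadline. Deleting one record from the front of the queue then costs one penalty at each of the $J$ deadlines. The difficulty is that an execution might run far ahead of the schedule, where the deletion has no effect. We show that this is ruled out by phases whose lengths grow slowly, so that $e^{O(\sqrt J)}$ rounds suffice for small $\eps$. This gives $J\approx\ell^2$.

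\subsection{Paper structure}
Section~\ref{sec:model} defines the model and treats geometric noise. Section~\ref{sec:upper} proves the upper bound, and Section~\ref{sec:lower} proves the lower bound. The two proofs are independent.

\section{Reorder-Slice-Compute with General Slice Sizes}\label{sec:model}

\paragraph{Notation.} A dataset is a finite multiset, and $d(D,D')$ is the least number of insertions and deletions that turn $D$ into $D'$. As in \cite{CLNSS23}, a map from datasets to lists is \emph{adjacency preserving} if it sends adjacent datasets to lists that are equal or differ by inserting one entry. Sorting is an example. The law $\mathrm{DLap}(\eps)$ on $\Z$ gives $z$ probability proportional to $e^{-\eps|z|}$. We write $x^+=\max\{x,0\}$. All subroutines have countable ranges. By group privacy, an $(\eps,\delta)$-DP algorithm satisfies the DP inequality at distance $k$ with parameters $k\eps$ and $\delta\frac{e^{k\eps}-1}{e^\eps-1}\le ke^{k\eps}\delta$.

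\subsection{The paradigm}

Let $D_0=D$. In round $i\in[\tau]$, the analyst adaptively chooses an integer $m_i$, an $(\eps,\delta_0)$-DP algorithm $\calA_i$, and an adjacency-preserving map $E_i$. A \emph{sizing rule} chooses an integer $s_i$. The slice $S_i$ consists of the entries of $L_i=E_i(D_{i-1})$ in positions at most $s_i$, and $D_i$ consists of the other entries. In particular, the slice is empty if $s_i\le0$. Then $\calA_i(S_i)$ is published.

After the last round, the analyst may adaptively run one more $(\eps,\delta_0)$-DP algorithm on each slice. This is the delayed-compute phase of \cite{CLNSS23}. The sizes are never published. RSC is $(\eps',\delta)$-DP if the view of every analyst is $(\eps',\delta)$-DP, over every finite domain.

\begin{definition}
A \emph{sizing rule} is a randomized, stateful procedure that chooses $s_i$ given $D$, everything that happened in the earlier rounds, $m_i$, and the list $L_i$. It has no other access to $E_i$ or $\calA_i$. The \emph{Laplace rule} sets $s_i=m_i+Z_i$ for independent $Z_i\sim\mathrm{DLap}(\eps)$. The \emph{geometric rule} of \cite{CLNSS23} instead uses $\Pr[Z_i=z]=(1-e^{-\eps})e^{-\eps z}$ for $z\ge0$.
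\end{definition}

Under the Laplace rule a slice may be smaller than requested. Adding $\lceil\eps^{-1}\ln(\tau/\beta)\rceil$ to each request prevents this with probability $1-\beta$.

\begin{remark}\label{rem:discard}
Suppose that we leave the paradigm, take $s_i=m_i$, and throw away the next $G_i\ge0$ entries, where $G_i$ and $G_i+1$ are $(\eps,\delta)$-indistinguishable. As long as the extra entry lies beyond position $m_i$, equal values of $G_i$ give equal slices and equal or adjacent remainders. In the first round where it does not, the slices are at distance at most $2$ and the remainders are $(\eps,\delta)$-indistinguishable. All later rounds are post-processing, so the privacy parameter is $O(\eps)$. This variant wastes about $\eps^{-1}\ln(1/\delta)$ records in every round, however small the slices are, and it does not give pure privacy.
\end{remark}

\subsection{The geometric rule}

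We will use one simple subroutine twice. Let $q\ge0$ change by at most $\eps$ between adjacent datasets. Then
\begin{equation}\label{eq:test}
\text{output $1$ with probability $\tfrac12e^{-q(S)}$, and $0$ otherwise}
\end{equation}
is $(\eps,0)$-DP. Indeed, the ratio for output $1$ is at most $e^\eps$, and the ratio for output $0$ is at most $2-e^{-\eps}\le e^\eps$.

\begin{claim}\label{clm:geometric}
Let $\eps\le1$, $0\le\delta\le\eps^2$ and $1\le K\le\tau$, with $3\cdot2^K(K+1)!\,\sqrt\delta<1$. Then RSC with the geometric rule is not $(\eps K/2,\delta)$-DP.
\end{claim}

\begin{proof}
Let $D=\{1,\dots,2Km\}$ and $D'=D\setminus\{1\}$. In each round $i\le K$, request size $m$ in increasing order, and use \eqref{eq:test} with $q(S)=\eps|\{x\in S:x>im\}|$. If $\sum_{i\le K}Z_i<m$, this count equals $Z_1+\dots+Z_i$ on $D$, and is larger by one on $D'$. As $m\to\infty$, the probability that all $K$ outputs are $1$ therefore tends to
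\[
p=2^{-K}\prod_{j=1}^K\frac{1-e^{-\eps}}{1-e^{-(j+1)\eps}}\ge\frac1{2^K(K+1)!}
\]
on $D$, and to $e^{-\eps K}p$ on $D'$. Privacy would give $\delta\ge(1-e^{-\eps K/2})p\ge\eps p/3$, and so $\sqrt\delta\ge\delta/\eps\ge p/3$. This contradicts the hypothesis.
\end{proof}

\section{The Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that the following holds. Let $\eps\in(0,1]$, $\delta\in[0,1/2]$ and $\delta_0\le(\eps\delta/\tau)^C$. Then RSC with the Laplace rule and $(\eps,\delta_0)$-DP subroutines is $(C\Phi,\delta)$-DP.
\end{theorem}

\subsection{Setup}

Fix the analyst's coins and an ordered pair of adjacent datasets $D,D'$. The \emph{real execution} runs on $D$. Let $s=(s_1,\dots,s_\tau)$ be its sizes and let $o$ be its transcript, which determines all the queries. Write $P_D(o,s)$ for their joint probability and $P_D(o)$ for the marginal. It suffices to show that $\ln(P_D(o)/P_{D'}(o))=O(\Phi)$ with probability at least $1-\delta$ over $o\sim P_D$.

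The analysis uses \emph{auxiliary coins}, which are sampled in advance and are independent of $(s,o)$. We write $\av{\,\cdot\,}=\E[\,\cdot\mid o]$ for the posterior mean, taken over both $s$ and these coins.

\begin{definition}
A \emph{marking} is a sequence $B=(B_1,\dots,B_\tau)$ of subsets of $\Z$ of bounded size, where $B_i$ is a function of the auxiliary coins and of the sizes and outputs before round $i$. A mark $j\in B_i$ is \emph{hit} if $s_i=j$ and \emph{passed} if $s_i>j$. The total numbers of hit and passed marks are $H(B)$ and $M(B)$.
\end{definition}

Let $\Lambda=\min\{\tau,4\ln(64/\delta)\}$, so that $\Lambda\geq1$ and $\ln\Lambda=O(\ell)$. We start with a tail bound of the kind that underlies the analyses in \cite{GLMRT10,SS21,CLNSS23}.

\begin{lemma}\label{lem:crude}
Every marking satisfies $\E(H-4\eps M-\Lambda)^+\le\delta/16$.
\end{lemma}

\begin{proof}
Since $H\le\tau$, we may assume that $\Lambda=4\ln(64/\delta)$. Fix the auxiliary coins and visit the marks by round, and within a round by position. Given the past and that $s_i\ge j$, the mark $j$ is hit with probability at most $1-e^{-\eps}$. So a mark that is reached multiplies $e^{H/4-\eps M}$ by a factor of conditional mean at most $(1-e^{-\eps})e^{1/4}+e^{-2\eps}$. This is at most $1$, because $e^{1/4}\le1+e^{-\eps}$. Hence $\Pr[H-4\eps M\ge x]\le e^{-x/4}$. Integrate over $x\ge\Lambda$.
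\end{proof}

Call a pair $(\lambda,b)$ of nonnegative numbers \emph{admissible} if every marking satisfies
\[
\E\big(\av{H-\lambda M}-b\big)^+\le\delta/4 .
\]
By Lemma~\ref{lem:crude} and Jensen's inequality, $(4\eps,\Lambda)$ is admissible. Our aim is to reduce $b$ to $1$ while keeping $\lambda$ small.

\subsection{Shadow executions}

A \emph{shadow} starts from a dataset $D^*$ and uses the maps $E_i$ of the real execution, with its own sizes $s_i^*$. This defines lists $L_i^*$, slices $S_i^*$ and remainders $D_i^*$. In round $i$, the shadow sees the earlier rounds and $s_i$. It uses fresh auxiliary coins to draw a string $c_i$ with some probability $f_i(c_i\mid s_i)$, and this determines $s_i^*$. The shadow may also depend on previously introduced auxiliary coins.

\emph{Reverse weights} for a shadow are numbers $g_i(s_i,c_i)\ge0$, which may depend on the earlier rounds, the old coins and all of $o$, such that
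\begin{equation}\label{eq:reverse}
\sum_{(s_i,c_i):\ s_i^*=n}g_i(s_i,c_i)\le1\qquad\text{for every }n\in\Z .
\end{equation}
Define
\[
R=\prod_i\frac{g_i(s_i,c_i)}{f_i(c_i\mid s_i)},
\qquad
Q=\eps\sum_i\big(|s_i-s_i^*|+4d(S_i,S_i^*)\big).
\]
The next lemma is a change of measure with forward and backward kernels, a device familiar from annealed importance sampling \cite{Nea01}. It replaces the injection between noise vectors that is used in standard privacy proofs.

\begin{lemma}\label{lem:shadow}
Suppose that $d(S_i,S_i^*)\le k$ always. There is an event $F$ with $\Pr[\neg F]\le2\tau\delta_0e^{\eps k}/\eps$ such that $\av{\one_F\,Re^{-Q}}\le P_{D^*}(o)/P_D(o)$.
\end{lemma}

\begin{proof}
Consider a subroutine $\calA$ applied to slice $i$, and let $t=d(S_i,S_i^*)$. Both slices are determined before $\calA$ is run. Call an output $y$ \emph{bad} if $\Pr[\calA(S_i^*)=y]<e^{-2\eps t}\Pr[\calA(S_i)=y]$. If $t=0$, no output is bad. Otherwise, by group privacy, the probability $p$ of a bad output satisfies $p\le e^{-\eps t}p+\delta_0\frac{e^{\eps t}-1}{e^\eps-1}$, so $p\le\delta_0e^{\eps t}/\eps$. Let $F$ be the event that none of the at most $2\tau$ outputs is bad.

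The probability $P_D(o,s)$ is a product with one factor for each noise value and one for each output. Comparing the factors gives $P_{D^*}(o,s^*)\ge e^{-Q}P_D(o,s)$ on $F$.

Now fix $o$ and the old coins. Applying \eqref{eq:reverse} from the last round to the first shows that $\prod_ig_i$ sums to at most $1$ over all $(s,c)$ that yield a given $s^*$. Hence
\[
P_{D^*}(o)\ge\sum_{s,c}P_{D^*}(o,s^*)\prod_ig_i
\ge\sum_{s,c}P_D(o,s)\Big(\prod_if_i\Big)\one_F\,Re^{-Q}.
\]
Divide by $P_D(o)$ and average over the old coins.
\end{proof}

\paragraph{Aligning the lists.} Let $d_i=d(D_i,D_i^*)$. Since $E_i$ preserves adjacency, there is an order-preserving matching between equal entries of $L_i$ and $L_i^*$ that leaves at most $d_{i-1}$ entries unmatched in total. Fix one as a function of the two lists. Pad both lists at both ends with matched dummy entries, so that every integer is a position.

For $s\in\Z$, let $u(s)$ be the number of unmatched entries of $L_i$ in positions at most $s$. Let $v(s)$ be the number of unmatched entries of $L_i^*$ that precede the partner of the last matched position $j\le s$ of $L_i$. This partner has position $s-u(s)+v(s)$, and $v$ is nondecreasing. Write $u=u(s_i)$ and $v=v(s_i)$. If $s_i^*=s_i-u+v+t$ with $t\ge0$, then
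\begin{equation}\label{eq:align}
d(S_i,S_i^*)\le u+v+t,
\qquad
d_i\le d_{i-1}-u-v+t .
\end{equation}

\subsection{Bounding the privacy loss by hits}

\begin{lemma}\label{lem:base}
For every integer $w\ge1$ there is a marking with $\av M\le2w$ such that, with probability at least $1-\delta/2$,
\[
\ln\frac{P_D(o)}{P_{D'}(o)}\le3\ln\Big(1+\frac{\av H}w\Big)+11\eps+16\eps\min\{2w,\av H+2\}.
\]
\end{lemma}

\begin{proof}
We define a shadow from $D^*=D'$ that maintains $d_i\le1$. Let $\rho\in(0,1]$ be a function of $o$, to be chosen later. There are two kinds of rounds.
\begin{itemize}
\item \emph{$L_i$ has no unmatched entry.} Set $B_i=\emptyset$, $s_i^*=s_i+v(s_i)$ and $f_i=g_i=1$. The map $s_i\mapsto s_i^*$ is injective, so \eqref{eq:reverse} holds.
\item \emph{$L_i$ has an unmatched entry, at position $p$.} Then $v\equiv0$. Set $B_i=\{p-1,\dots,p+w-2\}$, and let $r(s)$ be the number of these marks below $s$. With probability $r(s_i)/(2w)$, \emph{synchronize} by setting $s_i^*=s_i-1$. Otherwise \emph{stay}, by setting $s_i^*=s_i$. The weights
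\[
g_i(s,\mathrm{sync})=\frac{\rho\, r(s)}{2w},
\qquad
g_i(s,\mathrm{stay})=1-\frac{\rho\, r(s+1)}{2w}
\]
satisfy \eqref{eq:reverse}.
\end{itemize}
By \eqref{eq:align}, the distance $d_i$ never increases, and it becomes $0$ as soon as $s_i^*\ne s_i$. So the shadow synchronizes at most once. As the coins are independent of $(s,o)$, this gives $\av M\le2w$.

Let $N$ be the number of rounds that pass a mark. Each of them hits a mark or passes all $w$ marks, so $N\le\min\{M,H+M/w\}$. By \eqref{eq:align}, we have $d(S_i,S_i^*)\le2$ always, and $Q\le5\eps+8\eps N$.

The ratio $g_i/f_i$ equals $\rho$ when the shadow synchronizes. When it stays, the ratio is at least $1$ unless a mark is hit. In that case $r(s_i)\le w-1$, and the ratio is at least $1-\rho/(w+1)\ge e^{-\rho/w}$. Therefore $Re^{-Q}\ge\rho e^{-Y}$, where $Y=\rho H/w+5\eps+8\eps N\geq0$.

Apply Lemma~\ref{lem:shadow} with $k=2$. For large $C$ we have $\Pr[\neg F]\le\eps\delta/4$, so $\av{\one_F}\ge1-\eps/2$ with probability at least $1-\delta/2$. For such $o$, Jensen's inequality conditioned on $F$ gives
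\[
\ln\frac{P_D(o)}{P_{D'}(o)}\le\ln\frac1\rho+\eps+2\av Y .
\]
Take $\rho=1/(1+y)$ with $y=\av H/w$, and use $y/(1+y)\le\ln(1+y)$. This choice is allowed because $\rho$ enters only the reverse weights.
\end{proof}

\subsection{The halving lemma}

\begin{lemma}[Halving lemma]\label{lem:halving}
Let $0<\gamma\le1/20$, $\eps\le\gamma^2/10$ and $4\eps\le\lambda\le\tau$. If $(\lambda,b)$ is admissible, then so is $(e^{6\gamma}\lambda+13\eps/\gamma,\ b/2)$.
\end{lemma}

\begin{proof}
Define
\[
e^\theta=1+\frac\lambda{1-\gamma},\quad
\theta'=\theta+\frac{10\eps}\gamma,\quad
\beta=3\gamma e^{-\theta'},\quad
\lambda'=\frac{e^{\theta'}-1}{1-3\gamma},\quad
K=\Big\lceil\frac\Lambda\eps\Big\rceil .
\]
Since $10\eps/\gamma\le\gamma\le1/20$,
\[
\lambda\le\lambda'=\frac{e^{10\eps/\gamma}}{(1-\gamma)(1-3\gamma)}\,\lambda+\frac{e^{10\eps/\gamma}-1}{1-3\gamma}\le e^{6\gamma}\lambda+\frac{13\eps}\gamma .
\]
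It suffices to show that $(\lambda',b/2)$ is admissible. Fix a marking $B$, with counts $H$ and $M$.

\medskip\noindent\textbf{The shadow.} Start from the real dataset, $D^*=D$. In round $i$, let
\[
\tilde B_i=\{j:\ \text{position }j+1\text{ of }L_i\text{ is unmatched}\}.
\]
Round $i$ passes exactly $u(s_i)$ of these positions. Scan the positions $j\le s_i$ in increasing order.
\begin{itemize}
\item If $j\in B_i$, toss an \emph{up-coin} with heads probability $\beta$, unless $K$ up-coins have already shown heads during the execution.
\item If $j\in\tilde B_i$ and $j<s_i$, toss a \emph{down-coin} with heads probability $\gamma$.
\end{itemize}
Let $c_i$ be the string of outcomes. If it contains $U_i$ up-heads and $W_i$ down-heads, set
\[
s_i^*=s_i+v(s_i)+U_i-W_i .
\]
Let $U$, $W$ and $V$ be the sums of $U_i$, $W_i$ and $v(s_i)$ over all rounds. Applying \eqref{eq:align} with $t=u(s_i)-W_i+U_i\ge0$ gives
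\[
d_i\le d_{i-1}+U_i-W_i-v(s_i),
\qquad
d(S_i,S_i^*)\le2u(s_i)+v(s_i)+U_i .
\]
Since $d_0=0$, we get $d_i\le K$ and $d(S_i,S_i^*)\le3K$. In particular $\tilde B$ is a marking. Denote its counts by $\tilde H$ and $\tilde M$. Summing over the rounds gives
\begin{equation}\label{eq:balance}
V+W\le U\le K,
\qquad
Q\le10\eps U+8\eps\tilde M .
\end{equation}

\medskip\noindent\textbf{The reverse weights.} Define $\beta',\gamma'\in(0,1)$ by
\[
\frac{\beta'}{1-\beta'}=e^{\theta'}\frac\beta{1-\beta},
\qquad
\frac{\gamma'}{1-\gamma'}=e^{-\theta}\frac\gamma{1-\gamma}.
\]
Consider the experiment that scans \emph{all} positions of round $i$, tossing up-coins and down-coins with biases $\beta'$ and $\gamma'$, under the same limit on up-heads. Let $g_i(s,c)$ be the probability that the following all hold:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the coins at positions below $s$ agree with $c$;
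\item the down-coin at $s$, if there is one, shows tails;
\item the up-coin at $s$ shows heads if it does so in $c$.
\end{enumerate}
Suppose that these events occur for two distinct pairs $(s,c)$ and $(\hat s,\hat c)$. If $s=\hat s$, the strings differ only in the up-coin at $s$, so they yield different shadow sizes. If $s<\hat s$, then $\hat c$ contains every up-head of $c$ by (iii), and at most $\hat s-s-1$ additional down-heads by (ii). So $(\hat s,\hat c)$ yields a strictly larger shadow size. Pairs with the same shadow size therefore have disjoint events, which proves \eqref{eq:reverse}.

\medskip\noindent\textbf{Marks without a coin.} Regard the up-coins as sampled in advance for all pairs $(i,j)$. Call a mark $j\in B_i$ \emph{dead} if $\sum_{i'<i}U_{i'}$, plus the number of heads at the marks of $B_i$ below $j$, is at least $K$. Otherwise call it \emph{live}. This does not depend on $s_i$, so the dead marks form a marking. Let $H^0,M^0$ and $H^1,M^1$ be the counts of the dead and live marks.

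A dead mark can be hit or passed only if $U=K\ge\Lambda/\eps$. Let $\xi=(H^0-4\eps M^0-\Lambda)^+$. Then $\E\xi\le\delta/16$ by Lemma~\ref{lem:crude}, and since $\lambda'\ge4\eps$,
\begin{equation}\label{eq:dead}
H-\lambda'M\le H^1-\lambda'M^1+\eps U+\xi .
\end{equation}

\medskip\noindent\textbf{The mean of $\ln R$.} Every up-head contributes $\theta'$ to $\ln R$, and every down-head contributes $-\theta$. The remaining contributions are as follows.
\begin{itemize}
\item A passed live mark of $B$ gives $-\ln(1+\beta(e^{\theta'}-1))\ge-\beta(e^{\theta'}-1)$.
\item A hit live mark of $B$ gives the same amount on heads, and $-\ln(1-\beta)\ge\beta$ on tails. The mean over its coin is at least $\beta(1-\beta)-\beta^2(e^{\theta'}-1)=\beta(1-3\gamma)$.
\item A passed mark of $\tilde B$ gives $-\ln(1-\gamma(1-e^{-\theta}))\ge\gamma(1-e^{-\theta})=\frac{\gamma e^{-\theta}}{1-\gamma}\,\lambda$.
\item A hit mark of $\tilde B$ gives $\ln(1-\gamma')\ge-\frac{\gamma e^{-\theta}}{1-\gamma}$.
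\end{itemize}
Each coin is independent of $(s,o)$ and of the earlier coins, and these determine whether it is tossed. So we may average over the coins inside $\av{\cdot}$. In particular $\gamma\av{\tilde M}=\av W\le\av U$, and \eqref{eq:balance} gives $\av Q\le(9\eps/\gamma)\av U$. Also $\theta'U-\theta W\ge(10\eps/\gamma)U$.

Put $Y=\ln R-Q$ and $\sigma=\beta(1-3\gamma)$. Adding up the contributions,
\[
\av Y\ge\frac\eps\gamma\av U+\sigma\av{H^1-\lambda'M^1}-\frac{\gamma e^{-\theta}}{1-\gamma}\av{\tilde H-\lambda\tilde M}.
\]
Divide by $\sigma$, and use \eqref{eq:dead} and $\gamma\sigma\le1$. We obtain
\begin{equation}\label{eq:halve}
\av{H-\lambda'M}\le\kappa\av{\tilde H-\lambda\tilde M}+\av\xi+\frac{\av Y}\sigma,
\qquad
\kappa=\frac{e^{10\eps/\gamma}}{3(1-\gamma)(1-3\gamma)}\le\frac12 .
\end{equation}

\medskip\noindent\textbf{Conclusion.} Since $D^*=D$, Lemma~\ref{lem:shadow} with $k=3K$ gives $\av{\one_Fe^Y}\le1$. As $1+Y\le e^Y$, it follows that $\av Y\le\av{\one_{\neg F}(1+Y)}$. The list of contributions and the bound $|\tilde B_i|\le K$ show that $Y\le\theta'K+\tau(K+1)$ always. Hence
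\[
\frac{\E\av Y^+}\sigma\le\frac{1+\theta'K+\tau(K+1)}\sigma\cdot\frac{2\tau e^{3\eps K}}\eps\cdot\delta_0\le\frac\delta{16}.
\]
The last step is trivial if $\delta=0$, since then $\delta_0=0$. Otherwise, note that $e^{3\eps K}\le e^3(64/\delta)^{12}$, $K\le2\tau/\eps$, $e^{\theta'}=O(\tau)$ and $1/\sigma=O(\tau/\eps)$. So the coefficient of $\delta_0$ is $(\tau/(\eps\delta))^{O(1)}$, and a large absolute constant $C$ suffices.

Finally, apply the admissibility of $(\lambda,b)$ to $\tilde B$. By \eqref{eq:halve},
\[
\E\big(\av{H-\lambda'M}-b/2\big)^+\le\frac12\cdot\frac\delta4+\frac\delta{16}+\frac\delta{16}=\frac\delta4 .\qedhere
\]
\end{proof}

\subsection{Privacy analysis}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose that $(\lambda,b)$ is admissible. By Markov's inequality, with probability at least $1-\delta/4$, the marking of Lemma~\ref{lem:base} satisfies
\begin{equation}\label{eq:hits}
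\av H\le2w\lambda+b+1 .
\end{equation}
So \eqref{eq:hits} and the conclusion of Lemma~\ref{lem:base} hold together with probability at least $1-\delta$.

Let $\gamma$ be as in Lemma~\ref{lem:halving}, and apply that lemma $n=\lceil\log_2\Lambda\rceil=O(\ell)$ times, starting from $(4\eps,\Lambda)$. We get an admissible pair $(\lambda,1)$ with
\[
\lambda\le e^{6\gamma n}\,(4\eps+13n\eps/\gamma).
\]
For $n\ge1$ this is at most $0.07\,ne^{0.3n}\le2^{n-1}\le\tau$, so every application is valid. There are three cases.
\begin{itemize}
\item If $\eps\le(80\ell)^{-2}$, take $\gamma=1/(20\ell)$ and $w=\lceil1/\eps\rceil$. Then $\lambda=O(\eps\ell^2)$ and $\av H=O(\ell^2)$. Lemma~\ref{lem:base} bounds the privacy loss by $O(\eps\ell^2)$.
\item If $(80\ell)^{-2}<\eps\le80^{-2}$, take $\gamma=4\sqrt\eps$ and $w=1$. Then $\lambda\le e^{O(\sqrt\eps\,\ell)}$, and the loss is at most $3\ln(3+2\lambda)+43\eps=O(\sqrt\eps\,\ell)$.
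\item If $\eps>80^{-2}$, use the pair $(4\eps,\Lambda)$ and $w=1$. The loss is at most $3\ln(10+\Lambda)+43=O(\ell)$.
\end{itemize}
In each case the loss is $O(\Phi)$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are constants $c,\ell_0>0$ such that the following holds. Let $\eps\in(0,1]$, $0<\delta\le\eps^2$ and $\ell\ge\ell_0$, and put $\Delta=\lfloor\eps^{-1}\exp(\sqrt{\ln(1/\delta)})\rfloor$. Consider a sizing rule with $\Pr[|s_i-m_i|>\Delta]\le\delta$ for every dataset, analyst and round. If RSC with this rule and $(\eps,0)$-DP subroutines is $(\eps',\delta)$-DP, then $\eps'\ge c\Phi$.
\end{theorem}

The Laplace rule meets the accuracy requirement, so Theorem~\ref{thm:upper} is tight. Taking $\delta$ small shows that it is tight for pure privacy as well. The analyst that we construct is non-adaptive and makes no delayed computations. We first study an idealized process, and then show that the analyst can impose it on any sizing rule.

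\subsection{A queue with deadlines}

Let $\alpha=\eps/2$, and let $X=Z^+$ for $Z\sim\mathrm{DLap}(\alpha)$. For $t\ge0$, let $\mu_t$ be the law of $X$ reweighted by $e^{-t\alpha X}$, and define
\[
\varphi(t)=\ln\E e^{-t\alpha X},
\qquad
\nu(t)=-\varphi'(t)=\E_{\mu_t}[\alpha X].
\]
We have $\nu(0)=\alpha/(2\sinh\alpha)\in[1/3,1/2]$. Under $\mu_t$ and given $X\ge1$, the variable $X$ is geometric with ratio $e^{-(t+1)\alpha}$. So $\E_{\mu_t}X^2/\E_{\mu_t}X=\coth((t+1)\alpha/2)$. Since $\coth y\le1+1/y$,
\begin{equation}\label{eq:nu}
0\le-\nu'(t)=\mathrm{Var}_{\mu_t}(\alpha X)\le\Big(\frac2{t+1}+\alpha\Big)\nu(t).
\end{equation}

\paragraph{Parameters.} Let $J$ be an integer exceeding a large absolute constant, and let $G=\sqrt J+\sqrt\alpha\,J$. For $0\le r\le J$, set
\[
T_r=\big\lceil e^{70G-30\sqrt r-30\sqrt\alpha\,r}\big\rceil,
\qquad
x_r=\Big\lceil\frac1\alpha\sum_{j=r}^JT_j\,\nu(j)\Big\rceil .
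\]
Let $T=\sum_{r=1}^JT_r$ and $k=\lceil e^{37G}/\alpha\rceil$. Then $T_r\ge e^{40G}$ and $T\le e^{71G}$. Integrating \eqref{eq:nu} gives $\nu(J)\ge\frac13(J+1)^{-2}e^{-\alpha J}\ge e^{-2G}$.

The following inequality will show that running ahead of the schedule does not pay.

\begin{claim}\label{clm:slack}
For $0\le i\le J$, we have $\alpha x_i\ge\nu(i)\sum_{r>i}T_r+\alpha k$.
\end{claim}

\begin{proof}
For $r>i$, \eqref{eq:nu} gives $1-\nu(r)/\nu(i)\le\ln(\nu(i)/\nu(r))\le(r-i)(\frac2{i+1}+\alpha)$. Hence
\[
\alpha x_i-\nu(i)\sum_{r>i}T_r\ \ge\ \nu(i)\,T_i\Big(1-2\Big(\frac2{i+1}+\alpha\Big)\Sigma\Big),
\qquad
\Sigma=\sum_{t\ge1}t\,e^{-30(\sqrt{i+t}-\sqrt i)-30\sqrt\alpha\,t},
\]
where the factor $2$ accounts for rounding $T_r$. We use the bound $\sum_{t\geq1}te^{-at}\le a^{-2}$. It gives $\Sigma\le1/(900\alpha)$ directly. Since $\sqrt{i+t}-\sqrt i\ge\frac13\min\{t/\sqrt{i+1},\sqrt t\}$, it also gives
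\[
\Sigma\le\frac{i+1}{100}+\sum_{t\geq1}te^{-10\sqrt t}\le\frac{i+1}{50}.
\]
Therefore $\alpha x_i-\nu(i)\sum_{r>i}T_r\ge\nu(i)T_i/2\ge e^{38G}/2\ge\alpha k$.
\end{proof}

\paragraph{The process.} A queue holds the records $a+1,a+2,\dots$, where $a\in\{0,k\}$. There are $T$ rounds, grouped into phases that are numbered $J,J-1,\dots,1$ in order of time. Phase $r$ has $T_r$ rounds, and during it the records in $(x_r,x_0]$ are \emph{locked}. Each round takes $X$ records from the front of the queue, with a fresh copy of $X$.

Let $C_j$ be the number of records taken in phases $J,\dots,j$. The records in $(x_j,x_{j-1}]$ are locked until the end of phase $j$, and $x_J\ge k$ by Claim~\ref{clm:slack}. So the number of records taken while locked is
\[
N_a=\sum_{j=1}^J\min\{(a+C_j-x_j)^+,\ x_{j-1}-x_j\}.
\]
Let $\Psi(a)=\E e^{-\alpha N_a}$.

\begin{lemma}\label{lem:queue}
We have $\Psi(0)\ge2^{-T}$ and $\Psi(k)\le e^{-\alpha kJ/2}\,\Psi(0)$.
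\end{lemma}

\begin{proof}
The first inequality holds because $\Pr[X=0]\ge1/2$. For the second, note that a round of phase $r$ contributes to exactly $r$ of the sums $C_j$. Thus
\[
\Psi^*:=\E e^{-\alpha\sum_{j=1}^J(C_j-x_j)}=\exp\Big(\sum_{r=1}^JT_r\varphi(r)+\alpha\sum_{j=1}^Jx_j\Big).
\]

We first bound $\Psi(0)$ from below. Reweight the process by $e^{-\alpha\sum_jC_j}$. The rounds remain independent, with law $\mu_r$ in phase $r$. Under the new law, $C_j$ has mean in $(x_j-1,x_j]$, and $\alpha C_j$ has variance at most $T$ by \eqref{eq:nu}. So $\alpha(x_j-C_j)^+$ has mean at most $1+\sqrt T$. Since $N_0\le\sum_j(C_j-x_j)+\sum_j(x_j-C_j)^+$, Jensen's inequality gives
\begin{equation}\label{eq:psi0}
\Psi(0)\ge e^{-J(1+\sqrt T)}\,\Psi^* .
\end{equation}

Next we bound $\Psi(k)$ from above. Using $e^{-\min\{y^+,z\}}\le e^{-y}+e^{-z}$,
\[
e^{-\alpha N_k}\le e^{-\alpha kJ+\alpha\sum_jx_j}\prod_{j=1}^J\big(e^{-\alpha C_j}+e^{-\alpha(x_{j-1}-k)}\big).
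\]
Expand the product. Consider the term that takes the second summand exactly for $j\in A$, and let $n_r=|A\cap[1,r]|$. Its expectation is
\[
\exp\Big(\sum_{r=1}^JT_r\,\varphi(r-n_r)-\alpha\sum_{j\in A}(x_{j-1}-k)\Big).
\]
The function $\nu$ is decreasing, and the $t$-th largest element $j$ of $A\cap[1,r]$ satisfies $j-1\le r-t$. Therefore
\[
\varphi(r-n_r)-\varphi(r)\le\sum_{t=1}^{n_r}\nu(r-t)\le\sum_{j\in A,\ j\le r}\nu(j-1).
\]
It follows that the exponent exceeds $\sum_rT_r\varphi(r)$ by at most
\[
\sum_{j\in A}\Big(\nu(j-1)\sum_{r\ge j}T_r-\alpha(x_{j-1}-k)\Big),
\]
which is nonpositive by Claim~\ref{clm:slack}. Summing over $A$ gives $\Psi(k)\le2^Je^{-\alpha kJ}\Psi^*$. The lemma now follows from \eqref{eq:psi0}, because $\ln2+1+\sqrt T\le e^{37G}/2\le\alpha k/2$.
\end{proof}

\subsection{From the queue to an arbitrary sizing rule}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
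Take
\[
J=\big\lfloor\min\{(\ell/600)^2,\ \ell/(600\sqrt\alpha)\}\big\rfloor .
\]
If $\ell_0$ is large, then $J$ is large and $\alpha J=\Omega(\Phi)$. Moreover $G\le\ell/300$, so
\begin{equation}\label{eq:T}
T\le e^{\ell/4}\le\min\{\tau,\ln(1/\delta)\}^{1/3}.
\end{equation}
We show that $\eps'>\alpha J/4$.

\medskip\noindent\textbf{The datasets.} Let $\omega=\lceil2T/\alpha\rceil$ and $m=\Delta+\omega$. The dataset $D^{(0)}$ contains the queue records $1,\dots,x_0+k+2mT$. For each $i\le T$, it also contains a separate batch of $2m$ filler records. All records are distinct. The dataset $D^{(k)}$ is obtained by deleting the queue records $1,\dots,k$.

\medskip\noindent\textbf{The analyst.} In round $i\le T$, the analyst requests size $m$ and draws $a_i$ uniformly from $\{0,\dots,2m\}$. The order puts $a_i$ fillers of batch $i$ first, then the queue records in increasing order, and then everything else. The subroutine is \eqref{eq:test} with
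\[
q(S)=\alpha\,\big||S|-a_i\big|+\alpha\cdot|\{x\in S:\ x\text{ is locked in round }i\}| .
\]
This function has sensitivity at most $2\alpha=\eps$. The rounds after $T$ are ignored.

To hide $a_i$ from the sizing rule, the map $E_i$ sorts and then renames the entries by a fresh uniformly random permutation of the domain. The subroutine and the next map undo the renaming. This map preserves adjacency. The list $L_i$ is a uniformly random sequence of $|D_{i-1}|$ distinct elements, whatever $a_i$ is. Hence $a_i$ is uniform given $s_i$ and the earlier rounds. (If the rule does not inspect $L_i$, sorting alone suffices.)

\medskip\noindent\textbf{The probability of accepting.} Let $\mathcal E$ be the event that the first $T$ outputs are all $1$. Modify the rule so that, from its first violation of $|s_i-m|\le\Delta$ onward, it uses size $m$. This changes $\Pr[\mathcal E]$ by at most $T\delta$.

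Under the modified rule, $\omega\le s_i\le2m-\omega$. So the queue is never exhausted, and batch $i$ is intact when round $i$ begins. Put $z_i=s_i-a_i$. Round $i$ takes $z_i^+$ queue records. Given $s_i$ and the earlier rounds, $z_i$ is uniform on a set of $2m+1$ integers that includes $-\omega,\dots,\omega$. Thus on $D^{(a)}$, the probability that $\mathcal E$ occurs together with a given vector $z\in\Z^T$ is at most
\[
e^{-\alpha N_a(z)}\prod_{i=1}^T\frac{e^{-\alpha|z_i|}}{2(2m+1)},
\]
with equality if $\|z\|_\infty\le\omega$. Here $N_a(z)$ is the value of $N_a$ when the steps are $z_i^+$.

The product equals $\eta^T$ times the probability of $z$ under $\mathrm{DLap}(\alpha)^{\otimes T}$, where
\[
\eta=\frac{\coth(\alpha/2)}{2(2m+1)}\ge\frac1{\alpha(2m+1)}\ge\frac1{\eps\Delta+4T+2}.
\]
Under that law, $\Pr[\|z\|_\infty>\omega]\le Te^{-2T}\le\Psi(0)/2$. Let $p=\eta^T\Psi(0)\ge(\eta/2)^T$. For the original rule, Lemma~\ref{lem:queue} gives
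\[
\Pr_{D^{(0)}}[\mathcal E]\ge\frac p2-T\delta,
\qquad
\Pr_{D^{(k)}}[\mathcal E]\le e^{-\alpha kJ/2}\,p+T\delta .
\]

\medskip\noindent\textbf{The contradiction.} Suppose that $\eps'\le\alpha J/4$. Group privacy at distance $k$ gives
\[
\frac p2-T\delta\le e^{\alpha kJ/4}\big(e^{-\alpha kJ/2}p+T\delta+k\delta\big).
\]
We have $e^{-\alpha kJ/4}\le1/4$, $\alpha kJ\le T$, $k\le T/\eps$ and $\delta/\eps\le\sqrt\delta$. Hence $(\eta/2)^T\le p\le12\,Te^T\sqrt\delta$. Taking logarithms and using \eqref{eq:T},
\[
\ln(1/\delta)=O\big(T\ln(\eps\Delta+T)\big)=O\big(\ln^{5/6}(1/\delta)\big).
\]
This is false when $\ell_0$, and hence $\ln(1/\delta)$, is large enough.
\end{proof}

\end{document}
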